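\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat{f}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{One Frame Makes Maximum Flow Local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a maximum flow is carried over from one video frame to the next, it can usually be repaired along short paths. The existing explanation assumes that the image changes in one small region. We ask how local the repair can be when sensor noise changes every pixel. For any scene with independent pixel noise, on any bounded-degree network without small bottlenecks, we show that any maximum flow of one frame can be turned into a $(1-\delta)$-maximum flow of the next while each edge looks only a distance $\mathrm{poly}(\log N/\delta)$ away. Without a prediction this distance can be of the order of the diameter. On the $n\times n$ pixel grid the optimal distance is $\Theta(\delta^{-2}\log n)$. In dimension $D$ it is $\delta^{-D/(D-1)}$, up to a factor $(\log n)^{1/(D-1)}$.
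\end{abstract}

\section{Introduction}

Segmenting a video by graph cuts means solving one maximum flow problem per frame. \citet{DMVW23} proposed to warm-start each problem with the flow of the previous frame. Their \textbf{feasibility projection} rounds the old flow down to the new capacities, and then moves the resulting excess to the resulting deficit along \textbf{projection paths}.

Their experiments show where the gain comes from. On $120\times120$ images the warm start uses about as many paths as a cold start, but the reported average lengths are about $9$ to $35$ instead of $63$ to $102$. They prove that short paths are available for \emph{separable} networks, whose capacities take two values, under a \emph{$d$-local} transition, which is confined to a region of diameter $d$. Two photographs, however, differ everywhere, even when nothing has moved. A constant fraction of the edges may be overloaded by the old flow, and the minimum cut may jump across the image.

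This leads to our question: \emph{if every pixel is redrawn, how far must an edge look in order to repair its flow?}

We model a \textbf{scene} by independent pixel values, each with its own arbitrary and unknown distribution. The capacity of an arc is an arbitrary function of the values at its two ends, with range in $[1,C]$. A \textbf{frame} is one draw of all capacities. A rule for computing a flow has \textbf{radius} $r$ if its output on each edge depends on the new frame only within distance $r$ of that edge. Throughout, $C$, the maximum degree and the dimension are constants.

\subsection{Our contributions}

\noindent\textbf{Local repair on general networks\quad}
Algorithm \ref{alg} runs the feasibility projection inside small clusters and averages the results. It needs one assumption on the graph, the absence of \emph{$(k,\lambda)$-bottlenecks}, defined in Section \ref{sec:prelim}. The assumption holds whenever cycles of length at most $k$ span all circulations and any two seed regions are joined by $\lambda$ edge-disjoint paths. For grids one can take $k=4$, and for plane graphs the largest length of a bounded face.

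\begin{thm}\label{thm:general}
Let $\delta\in(0,1)$. There is $\lambda=O(\delta^{-2}\log N)$ such that the following holds for every $N$-vertex graph with no $(k,\lambda)$-bottleneck and every scene on it. With probability at least $1-N^{-3}$ over two frames, Algorithm \ref{alg} turns every maximum flow of the first into a feasible flow of the second whose value is at least $1-\delta$ times the maximum. Its radius is $O(k\delta^{-2}\log^2N)$.
\end{thm}

One sample is enough, the scene is never estimated, and optimal flows need not be unique. The two frames may be correlated in any way.

\medskip
\noindent\textbf{The optimal radius on pixel grids\quad}
On the grid $[n]^D$, $D\ge2$, we determine how the radius depends on the accuracy.

\begin{thm}[Informal, formally Theorem \ref{thm:grid-formal}]\label{thm:grid}
If the seeds are unions of large cubes, then the conclusion of Theorem \ref{thm:general} holds on $[n]^D$ with radius $O\big((\delta^{-D}\log n)^{1/(D-1)}\big)$.
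\end{thm}

\begin{thm}\label{thm:lower}
Let $C=4D$. For all small enough $\delta$ and all $n\ge n_0(\delta)$ there is a scene on $[n]^D$, with two slabs as seeds, on which any rule that outputs a feasible $(1-\delta)$-maximum flow with probability at least $1/2$ has radius
\[
\Omega\Big((\delta^{-2}\log n)^{1/(D-1)}+\delta^{-D/(D-1)}\Big).
\]
This holds even if the rule is randomized, knows the scene, and receives arbitrary advice independent of the frame.
\end{thm}

For images the answer is therefore $\Theta(\delta^{-2}\log n)$. For $D\ge3$, neither the exponent of $\log n$ nor that of $1/\delta$ in Theorem \ref{thm:grid} can be lowered. The latter is not the one the central limit theorem suggests. In a three-dimensional image the capacity of a cross-section of side $1/\delta$ fluctuates only by a fraction $O(\delta)$, yet radius $\delta^{-3/2}$ is necessary.

Theorem \ref{thm:grid} has three immediate consequences once one old flow is stored. First, a near-maximum flow of a new frame can be found in $\mathrm{poly}(\log n/\delta)$ rounds of the LOCAL model. Second, its value on any one edge can be computed in $\mathrm{poly}(\log n/\delta)$ time. Third, if pixels are redrawn one by one in an order fixed in advance, the explicit flow can be maintained in $\mathrm{poly}(\log n/\delta)$ worst-case time per update. Every intermediate network is a frame, so the guarantee lasts for $N^2$ updates with probability $1-1/N$.

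\medskip
\noindent\textbf{Locality without small error\quad}
The bounds of \citet{DMVW23} depend on $\eta(\fh)$, the $\ell_1$ distance from the prediction $\fh$ to the nearest maximum flow. Our results do not come from $\eta$ being small. Proposition \ref{prop:eta} gives a scene covered by Theorem \ref{thm:grid} on which \emph{every} prediction has $\eta=\Omega(|E|)$, which is the order of the error of the zero flow.

\subsection{Related work}

Warm starts for maximum flow were analyzed by \citet{DMVW23}, \citet{PZ22} and \citet{DVW24}, each in terms of an error summed over the whole network. \citet{SO23} point out the difficulty that multiple optima cause for learning predictions. Maximum flow can now be solved from scratch in almost-linear time \citep{CKL22}, and in near-linear time by a recent preprint \citep{Wice26}. We do not improve these sequential bounds. Our gain is in locality, which no algorithm without a prediction can match.

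Distributed algorithms for approximate maximum flow, such as that of \citet{GKKLP15}, use a number of rounds at least of the order of the diameter. The closest local result is due to \citet{Cso10}, who obtains additive error $\eps N$ with radius depending only on $\eps$. This gives no guarantee when the flow value is $o(N)$, as it is for a cut around an object. \citet{BEL25} study distributed algorithms with predictions for problems such as maximal independent set, with bounds that depend on the components formed by wrong predictions. In our setting nearly every edge may be predicted wrongly.

We use several known ideas. \citet{Kar99} showed that all cuts of a random network are near their means when the minimum cut is large. Bounded-degree graphs do not satisfy this hypothesis, so we group cuts into classes and concentrate the minimum of each class. Counting cuts by their effect on highly connected pairs appears in \citet{FH10}. Classifying cuts by their trace on the boundary of a box goes back to \citet{Kes87}, who initiated the laws of large numbers for flows with identically distributed capacities; see also \citet{CT14}. Lemma \ref{lem:conc} follows the treatment of first-passage times by \citet{Tal95}. Shifted partitions and the averaging of cluster solutions are standard \citep{Bak94,KMW06}. Our second lower bound balances fluctuation against cross-section in the manner of \citet{IM75}.

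\subsection{Organization and preliminaries}\label{sec:prelim}

Section \ref{sec:alg} gives the algorithm and proves Theorem \ref{thm:general}. Section \ref{sec:grid} treats grids, and Section \ref{sec:lower} contains the lower bounds.

\medskip
\noindent\textbf{Networks and flows\quad}
Let $G=(V,E)$ be a simple connected graph on $N\ge4$ pixels with degrees at most $\Delta$, and let $\cO,\cB\subseteq V$ be disjoint sets of seeds. Each edge consists of two opposite arcs. A \textbf{seed edge} has both ends in $\cO$ or both in $\cB$, and has infinite capacity. Any other arc has capacity $c(p,q)=\phi_{pq}(X_p,X_q)\in[1,C]$, where the pixel values $X_p$ are independent and have finite ranges. We write $\tilde c=\min\{c,C\}$, which differs from $c$ only on seed edges.

A \textbf{flow} is a real antisymmetric function on arcs with zero net outflow at every non-seed pixel. It is \textbf{feasible} if $f\le c$. Its value $\nu(f)$ is the net flow out of $\cO$, and $\nu^*(c)$ is the largest feasible value. This is the usual problem with $\cO$ contracted to the source and $\cB$ to the sink. For $S\subseteq K\subseteq V$, let $\partial_KS$ be the set of arcs from $S$ to $K\setminus S$. We call $S$ \textbf{admissible} if $\partial_KS$ contains no arc of a seed edge. Functions are extended to sets by summation.

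\medskip
\noindent\textbf{Bottlenecks\quad}
A \textbf{$k$-local cut} is a set $F$ of arcs of non-seed edges such that every cycle of length at most $k$ traverses as many arcs of $F$ forwards as backwards. It is a \textbf{$(k,\lambda)$-bottleneck} if $|F|<\lambda$ and $f(F)\ne0$ for some flow $f$. This depends on the graph and the seeds only. A \textbf{seed region} is a component of $G[\cO]$ or of $G[\cB]$.

\begin{proposition}
If the cycles of length at most $k$ span the real circulations of $G$, and any two seed regions are joined by at least $\lambda$ edge-disjoint paths, then $G$ has no $(k,\lambda)$-bottleneck.
\end{proposition}
\begin{proof}
Let $F$ be a $k$-local cut with $|F|<\lambda$. The function $\mathbf 1_F(p,q)-\mathbf 1_F(q,p)$ is orthogonal to all circulations, so it equals $\pi(p)-\pi(q)$ for some $\pi$. The function $\pi$ is constant on each seed region. Any two regions are joined by a path that avoids the edges of $F$, so we may take $\pi=0$ on all seeds. Then $f(F)=\sum_p\pi(p)\sum_qf(p,q)=0$ for every flow $f$.
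\end{proof}

Some assumption of this kind is needed. Join $\cO$ to $\cB$ by many long disjoint paths of capacity $2$, and lower the middle edge of each to $1$ on a fair coin. The first edge of a path cannot see the coin, so a local rule that is usually feasible obtains only a fraction $2/3+o(1)$ of the optimum.

A prediction is needed too. On the grid with seed slabs at the top and bottom, compare the scene whose capacities are all $2$ with the one in which a middle layer of edges has capacity $1$. The edges leaving $\cO$ determine the value, and they cannot tell the two scenes apart unless the radius is $\Omega(n)$.

\section{Local Feasibility Projection}\label{sec:alg}

A repair confined to a cluster must keep the old flow on the edges that leave the cluster. This may be impossible, since a boundary pixel can receive more flow than its new edges carry away. We therefore lend extra capacity to the edges near the boundary. Over a random partition each edge borrows rarely, and a slight scaling repays the average loan.

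Fix $k\ge1$ and a partition of $V$ into clusters. A pixel lies on the \textbf{rim} if its ball of radius $k$ is not contained in its cluster. An edge is a rim edge if both its ends are on the rim. In particular, all edges between clusters are rim edges. For a subset $S$ of a cluster $K$, let $\gamma(S)$ be the number of rim arcs in $\partial_KS$.

Set $\eps=\delta/6$. The algorithm uses a number $H\ge C$ and a distribution on at most $N+1$ partitions, chosen in advance so that
\begin{equation}\label{eq:rim}
\Pr[p\text{ is on the rim}]\le\eps/H\qquad\text{for every pixel }p.
\end{equation}

\begin{algorithm}[ht]
\caption{Local feasibility projection}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: a feasible flow $\fh$ of an earlier frame, and the new capacities $c$
\For{each partition $\cP$ in the support of the distribution}
\State Set $u\gets c+H$ on rim arcs and $u\gets c$ elsewhere, and set $f_\cP\gets(1-2\eps)\fh$
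\For{each cluster $K\in\cP$}
\State Lower $f_\cP$ to $u$ on each arc of $G[K]$ where it exceeds $u$, keeping it antisymmetric
\While{$G[K]$ has a residual path from an excess to a deficit}
\State Send as much of the excess as possible along a shortest such path
\EndWhile
\EndFor
\EndFor
\State \textbf{Output}: $f=\Ex_\cP[f_\cP]/(1+\eps)$
\end{algorithmic}
\end{algorithm}

Here a pixel, whether a seed or not, has an excess if its net outflow is smaller than under $(1-2\eps)\fh$, and a deficit if it is larger. Residual capacities are taken with respect to $u$. The algorithm is deterministic, and every projection path stays in one cluster. Its radius is at most the largest diameter of a cluster, and it reads $\fh$ only within that distance as well.

\subsection{Analysis of the projection}

\noindent\textbf{Validity of the algorithm\quad}
Correctness reduces to one inequality for each cut of each cluster.

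\begin{lemma}\label{lem:valid}
Suppose that for every cluster $K$ and every admissible $S\subseteq K$,
\begin{equation}\label{eq:cut}
(1-2\eps)\fh(\partial_KS)\le c(\partial_KS)+H\gamma(S).
\end{equation}
Then the output is a feasible flow for $c$ of value $\frac{1-2\eps}{1+\eps}\nu(\fh)$.
\end{lemma}
\begin{proof}
Suppose the loop for $K$ stops with some excess left. Let $S$ be the set of pixels reachable from an excess by residual arcs of $G[K]$. It contains no deficit, and all arcs of $\partial_KS$ are saturated, so it is admissible. Hence $u(\partial_KS)=f_\cP(\partial_KS)<(1-2\eps)\fh(\partial_KS)$, contrary to \eqref{eq:cut}. Total excess equals total deficit in $K$, so neither remains.

Thus $f_\cP$ differs from $(1-2\eps)\fh$ by a circulation, and is a flow of the same value. It satisfies $f_\cP\le u$ inside clusters. A non-seed arc between clusters is a rim arc and carries at most $C\le H$. By \eqref{eq:rim}, $\Ex[f_\cP]\le c+\eps\le(1+\eps)c$.
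\end{proof}

\noindent\textbf{Comparing two frames\quad}
There are too many cuts to prove \eqref{eq:cut} for each one separately. But if $\fh$ sends the same amount across all cuts in a family, that amount is at most the smallest of their old capacities. It then suffices to compare the smallest old capacity with the smallest new one. For a nonempty family $\cS$ of subsets of a cluster $K$, put
\[
\Phi_\cS(c)=\min_{S\in\cS}\tilde c(\partial_KS),\qquad\text{and let}\qquad\Lambda=96\Delta C^2\ln N.
\]

\begin{lemma}\label{lem:conc}
For each cluster and each $j\ge1$, fix at most $N^{4j}$ families, called types of order $j$. Let $c^1,c^2$ be two frames. With probability at least $1-N^{-3}$, every type $\cS$ of every order $j$ satisfies
\begin{equation}\label{eq:conc}
(1-\eps)\Phi_\cS(c^1)\le\Phi_\cS(c^2)+\Lambda j/\eps,
\end{equation}
as well as the same inequality with the frames exchanged.
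\end{lemma}
\begin{proof}
We use the convex distance inequality of \citet{Tal95}: in a product space, $\Pr[A]\Pr[d(X,A)\ge t]\le e^{-t^2/4}$, where
\[
d(x,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{y\in A}\sum_{p:\,x_p\ne y_p}\alpha_p .
\]

Regard $\Phi=\Phi_\cS$ as a function of the pixel values. If some cut in the family is empty, then $\Phi=0$ and there is nothing to prove. Otherwise $\Phi\ge1$. Let $0<s<s'$, let $\Phi(x)\le s$, and let $F$ be a cut attaining $\Phi(x)$. Then $|F|\le s$. If $\alpha_p$ counts the arcs of $F$ incident to $p$, then $\|\alpha\|_2^2\le2\Delta s$. Evaluating $F$ at any $y$ with $\Phi(y)\ge s'$ gives $s'-s\le C\sum_{p:x_p\ne y_p}\alpha_p$. With $\kappa=8\Delta C^2$, Talagrand's inequality yields
\[
\Pr[\Phi\le s]\Pr[\Phi\ge s']\le\exp\big(-(s'-s)^2/(\kappa s)\big).
\]

Let $m$ be a median of $\Phi$, let $v=12j\ln N$, and let $t=\sqrt{\kappa mv}$. The events $\Phi\ge m+t$ and $\Phi\le m-t$ each have probability at most $2e^{-v}$. So, except with probability $8N^{-12j}$, both frames give values within $t$ of $m$. Since $2t\le\eps m+\kappa v/\eps$, we then have
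\[
(1-\eps)\Phi(c^1)\le(1-\eps)m+t\le\Phi(c^2)+2t-\eps m\le\Phi(c^2)+\Lambda j/\eps,
\]
and likewise with the frames exchanged. There are at most $2N^2$ clusters, and $2N^2\sum_{j\ge1}8N^{-8j}\le N^{-3}$.
\end{proof}

\subsection{Few types suffice}

We now show that the flow across a cut is determined by a small part of the cut. Set
\[
\lambda=2\Lambda/\eps^2,\qquad H=2\Lambda/\eps.
\]
In a cluster $K$, give weight $\omega_e=\lambda$ to rim edges and seed edges, and weight $1$ to all other edges.

\begin{lemma}\label{lem:forests}
Suppose $G$ has no $(k,\lambda)$-bottleneck. There is a list of at most $N^2$ forests in $G[K]$, each with vertex set $K$, such that
\begin{enumerate}
\item[(i)] $f(\partial_KA)=0$ for every flow $f$ and every component $A$ of every forest;
\item[(ii)] for every $S\subseteq K$, some forest has at most $2\omega(\partial_KS)/\lambda$ edges between $S$ and $K\setminus S$.
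\end{enumerate}
\end{lemma}
\begin{proof}
Fix a flow $f$ and write $b(S)=f(\partial_KS)$. By antisymmetry, $b$ is additive over the pixels of $S$, and $b(K)=0$.

Call $S$ \emph{light} if $\omega(\partial_KS)<\lambda$. In that case $\partial_KS$ has fewer than $\lambda$ arcs, none on a rim edge or a seed edge. A cycle of length at most $k$ through a non-rim edge of $G[K]$ stays in $K$, so it leaves $S$ as often as it enters. Hence $\partial_KS$ is a $k$-local cut. It is not a bottleneck, so $b(S)=0$.

Put two pixels in the same \emph{class} if no light set separates them. Take a cut tree of $(G[K],\omega)$ \citep{GH61}. Each tree edge defines a cut of its own weight, and the lightest edge on the tree path between two pixels gives a minimum cut between them. The classes are therefore the components left after deleting the tree edges of weight below $\lambda$. The complement of a class $A$ is a disjoint union of light sets, one for each deleted edge at $A$. So $b(A)=0$.

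The vector $x=\omega/\lambda$ has total at least $1$ on every cut that splits a class. It is thus feasible for the cut relaxation of the Steiner forest problem of connecting each class. For all nonnegative edge lengths, some Steiner forest is at most twice as long as the optimum of this relaxation \citep{GW95}. By the separating hyperplane theorem, as in \citet{CV02}, $2x$ dominates a convex combination of Steiner forests. By Carath\'eodory's theorem, $|E|+1\le N^2$ forests suffice. Their components are unions of classes, which gives (i). Averaging over the combination gives (ii). The forests do not depend on $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For every $r$, an $N$-point metric has a random partition into clusters of diameter at most $r$ that splits any given ball of radius $k$ with probability $O(k\log N/r)$ \citep{Bar96,CKR05}. Since $\eps/H=1/\lambda$, we obtain \eqref{eq:rim} with $r=O(k\lambda\log N)$. Carath\'eodory's theorem reduces the support to $N+1$ partitions without changing the $N$ rim probabilities.

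Fix a cluster $K$. Given a forest $T$ from Lemma \ref{lem:forests} and a set $F$ of $j\ge1$ arcs of $T$, form the family of all admissible $S\subseteq K$ for which the arcs of $T$ leaving $S$ are exactly $F$. The nonempty families are our types of order $j$. There are at most $N^2\cdot N^{2j}\le N^{4j}$ of them. Assume that the event of Lemma \ref{lem:conc} holds.

Let $\fh$ be any feasible flow for $c^1$, write $b(S)=\fh(\partial_KS)$, and let $S$ be admissible. To prove \eqref{eq:cut} for $c=c^2$ we may assume $b(S)>0$. By (ii), some forest $T$ has
\[
j\le2|\partial_KS|/\lambda+2\gamma(S)
\]
arcs leaving $S$. By (i), $j\ge1$. Let $\cS$ be the corresponding type, and let $S'\in\cS$. The sets $S$ and $S'$ agree on each component of $T$ that contains one of the $j$ arcs. Neither set splits any other component. By (i), $b(S')=b(S)$, and so $b(S)\le\Phi_\cS(c^1)$. Now \eqref{eq:conc} gives
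\[
(1-\eps)b(S)\le c^2(\partial_KS)+\eps|\partial_KS|+H\gamma(S)\le(1+\eps)\big(c^2(\partial_KS)+H\gamma(S)\big).
\]
This implies \eqref{eq:cut}. If $\fh$ is maximum, Lemma \ref{lem:valid} shows that the output is feasible and has value at least $(1-3\eps)\nu^*(c^1)$.

The same argument with the frames exchanged shows that $\nu^*(c^1)\ge(1-3\eps)\nu^*(c^2)$. Finally, $(1-3\eps)^2\ge1-\delta$.
\end{proof}

\section{Smaller Radius on Pixel Grids}\label{sec:grid}

On a grid we can use fewer types by blurring a cut where it meets the rim. Blurring at scale $w$ costs $O(w)$ capacity per rim arc and divides the order of the type by about $w^{D-2}$. The following choice balances the two effects:
\[
w=\big\lceil(\Lambda/\eps)^{1/(D-1)}\big\rceil,\qquad H=12D^2Cw,\qquad\ell=\lceil2DH/\eps\rceil .
\]
Here $N=n^D$ and $\Delta=2D$. We assume $n\ge3\ell$, as otherwise radius $O(\ell)$ covers the whole grid.

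\begin{thm}[Restates Theorem \ref{thm:grid}]\label{thm:grid-formal}
Let $\cO$ and $\cB$ be unions of axis-parallel cubes of side $2\ell$ contained in $[n]^D$, and fix any scene. With probability at least $1-N^{-3}$ over two frames $c^1,c^2$, Algorithm \ref{alg} turns every maximum flow of $c^1$ into a feasible flow of $c^2$ of value at least $(1-\delta)\nu^*(c^2)$. Its radius is less than $2D\ell$.
\end{thm}

\noindent\textbf{Boxes\quad}
Choose a uniformly random residue modulo $\ell$. Cut every axis between $z$ and $z+1$ for all $z\in[\ell,n-\ell]$ with that residue. The clusters are boxes with sides in $[\ell,2\ell)$. We take $k=1$. The rim $Z$ of a box $K$ is then the union of its \emph{walls}, the facets that touch another box. Each box has at least one wall perpendicular to each axis. A pixel is on the rim for at most $2D$ residues, so \eqref{eq:rim} holds. The output on one edge requires at most $\ell$ projections, each on fewer than $(2\ell)^D$ pixels, which gives the running times stated in the introduction.

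We first remove the seeds from the analysis.

\begin{lemma}\label{lem:seeds}
Let $\fh$ be feasible for $c^1$. There is an antisymmetric $g\le\tilde c^1$ on the arcs of $G[K]$ that equals $\fh$ on non-seed edges and has zero net outflow at every pixel of $K\setminus Z$.
\end{lemma}
\begin{proof}
Consider a maximal axis-parallel run of pixels in $\cO\cap K$ or in $\cB\cap K$. It is part of a run of at least $2\ell$ seeds, so one of its ends lies on a wall, with the run continuing outside $K$. If the other end is followed by an edge of $G[K]$, that edge is not a seed edge, and we copy its flow along the whole run. Otherwise we put zero on the run. The values used are at most $C$ in absolute value. Every seed outside $Z$ is now balanced along each axis separately. A non-seed pixel outside $Z$ keeps all its edges and their flows.
\end{proof}

\noindent\textbf{Patches\quad}
Split each side of $K$ into intervals with lengths in $[w,2w)$. Their products are \emph{blocks}, and a \emph{patch} is a nonempty intersection of a block with a wall. Two patches are \emph{linked} if they lie on the same wall in blocks adjacent along an axis, or in the same block on perpendicular walls. The graph of links is connected, since $D\ge2$ and perpendicular walls meet. There are at most $N$ patches, each has fewer than $2D$ links, and each pixel lies in at most $D$ patches.

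\begin{lemma}\label{lem:blur}
Let $S\subseteq K$. Color a patch black if at least half of its pixels are in $S$, and white otherwise. Let $T$ be the union of the black patches and $j$ the number of links between different colors. Then
\[
|(S\cap Z)\mathbin{\triangle}T|\le Dw\,\gamma(S)\qquad\text{and}\qquad j\,w^{D-2}\le8D^2\gamma(S).
\]
\end{lemma}
\begin{proof}
In a grid $Q$ with sides at most $L$, every $A\subseteq Q$ satisfies
\begin{equation}\label{eq:iso}
\min\{|A|,|Q\setminus A|\}\le\tfrac L2|\partial_QA|.
\end{equation}
Indeed, join each ordered pair of points by correcting the coordinates in order. Each arc lies on at most $L|Q|/4$ of these paths, so $|A||Q\setminus A|\le L|Q||\partial_QA|/4$.

A pixel of $(S\cap Z)\mathbin{\triangle}T$ disagrees with the color of some patch $P$ containing it. By \eqref{eq:iso}, $P$ has at most $w|\partial_P(S\cap P)|$ such pixels. Each rim arc lies in at most $D$ patches, which gives the first bound.

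The union of two linked patches is a $(D-1)$-dimensional grid with sides below $4w$, after unfolding if they lie on different walls. If their colors differ, the union has at least $w^{D-1}/2$ pixels in $S$ and at least $w^{D-1}/2$ outside $S$. By \eqref{eq:iso} it contains at least $w^{D-2}/4$ arcs of $\partial_KS$. Each rim arc lies in at most $2D^2$ such unions, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid-formal}]
For each coloring of the patches with $j\ge1$ links between different colors, take as a type of order $j$ the family of all $S'\subseteq K$ for which $S'\cap Z$ is the union of the black patches. The $j$ links determine the coloring up to exchanging the colors, so there are at most $2N^{2j}\le N^{4j}$ types of order $j$. Assume that the event of Lemma \ref{lem:conc} holds.

Let $\fh$ be feasible for $c^1$, take $g$ from Lemma \ref{lem:seeds}, and write $b(S)=g(\partial_KS)$. Then $b(S)$ depends only on $S\cap Z$, and $b(\emptyset)=b(Z)=0$. Fix an admissible $S$, so that $b(S)=\fh(\partial_KS)$. Apply Lemma \ref{lem:blur} and put $S'=(S\setminus Z)\cup T$. If $j=0$, then $b(S')=0$. Otherwise $S'$ belongs to a type $\cS$ of order $j$ on which $b$ is constant, so $b(S')\le\Phi_\cS(c^1)$. In both cases, by \eqref{eq:conc} and $\Lambda/\eps\le w^{D-1}$,
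\[
(1-\eps)b(S')\le\tilde c^2(\partial_KS')+jw^{D-1}\le\tilde c^2(\partial_KS')+8D^2w\,\gamma(S).
\]
Moving one pixel across a cut changes its flow and its $\tilde c^2$-capacity by at most $2DC$ each. Returning from $S'$ to $S$ therefore gives
\[
(1-\eps)b(S)\le c^2(\partial_KS)+(8D^2+4D^2C)\,w\,\gamma(S)\le c^2(\partial_KS)+H\gamma(S).
\]
This implies \eqref{eq:cut}. We conclude by applying Lemma \ref{lem:valid} in both directions, as for Theorem \ref{thm:general}.
\end{proof}

\noindent\textbf{Local transitions on top of the noise\quad}
The theorem tolerates local changes of the kind considered by \citet{DMVW23}. Suppose an adversary resets the finite capacities of $c^2$, within $[1,C]$, inside cubes of side $d$, no two of which meet the same box. Deleting the non-rim pixels of such a cube from a set preserves its type, and leaves at most $6D^2d^{D-1}$ cut arcs that touch the cube. So the adversary changes each $\Phi_\cS$ by at most $6D^2Cd^{D-1}$. The proof goes through with $w$ replaced by $\max\{w,d\}$ and $H$ multiplied by a constant. The value of $\ell$, and with it the radius, becomes $O((w+d)/\delta)$.

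\section{Lower Bounds}\label{sec:lower}

In this section $x_1$ is the height, $\cO=\{x_1\le n/4\}$ and $\cB=\{x_1>3n/4\}$. Opposite arcs have equal capacities. Pixel values are uniform signs, and $\sigma_e$ denotes the sign at the lower end of a vertical edge $e$. The \emph{membrane} is the set of edges between heights $h=\lfloor n/2\rfloor$ and $h+1$. Finite capacities that are not specified equal $4D$.

We give one scene for each term of Theorem \ref{thm:lower}; the theorem follows by taking the scene with the larger term. By conditioning on the advice and the coins of the rule, we may assume that it is deterministic. We may also increase its radius to any convenient value $r\ge1$. Asymptotics are for fixed $\delta$ and $n\to\infty$.

\subsection{A noisy boundary}

Give each membrane edge capacity $2+\sigma_e$. Straight vertical paths show that $\nu^*$ is the capacity of the membrane.

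\begin{lemma}
On this scene, a rule that succeeds with probability at least $1/2$ has radius $\Omega\big((\delta^{-2}\log n)^{1/(D-1)}\big)$.
\end{lemma}
\begin{proof}
Let $r$ be the largest integer for which $M=(4r)^{D-1}$ is at most $16^{-D}\delta^{-2}\ln n/100$. Cut each horizontal axis into intervals with lengths in $[8r,16r)$. This divides the membrane into $J\ge n^{D-1}/(4^{D-1}M)$ tiles. In each tile choose a \emph{core}, a cube of $M$ edges that avoids the first and last $2r$ positions of each interval.

Consider the prism of height $3r$ above a tile. By conservation, the flow through the tile equals the net flow out of the top and sides of the prism. Those edges are farther than $r$ from every core. Condition on all signs outside the cores. Whenever the output is a flow, the unused capacity of tile $i$ is then $t_i+\zeta_i$, where $t_i$ is fixed and the $\zeta_i$ are independent sums of $M$ signs.

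Success requires all these numbers to be nonnegative, with sum at most $3\delta n^{D-1}\le4^D\delta MJ$. So at least half of them are at most $2\cdot4^D\delta M$. Put $t=2\cdot4^D\delta M+4\sqrt M$.

Suppose more than $3J/4$ tiles have $t_i\ge t$. Then success forces $\zeta_i\le-4\sqrt M$ for at least $J/4$ tiles. By the inequalities of Hoeffding and Markov, this has probability at most $4e^{-8}$.

Otherwise at least $J/4$ tiles have $t_i<t$, and each of them is overloaded if $\zeta_i\le-t$. For small $\delta$ and large $n$ we have $3\sqrt M\le t\le M/2$. In this range the reverse Chernoff bound \citep{KY15} gives $\Pr[\zeta_i\le-t]\ge e^{-5t^2/M}$, which is at least $n^{-1/2}$ by the choice of $M$. The success probability is at most $(1-n^{-1/2})^{J/4}=o(1)$.
\end{proof}

\subsection{Tubes}

The second scene lets the optimum pool its fluctuations over a long distance. Let $w$ be the largest integer with $D(4w)^{D-1}\le1/\delta$. Along each of the axes $3,\dots,D$, take $\lfloor n/(3w)\rfloor$ disjoint intervals of length $3w$ and keep their middle thirds. A \emph{tube} is a set
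\[
\{h+1,\dots,h+w\}\times[n]\times I_3\times\dots\times I_D,
\]
where the $I_i$ are middle thirds. There are $\tau=\lfloor n/(3w)\rfloor^{D-2}$ tubes.

Fixing $x_2$ in a tube gives a \emph{slice} with $B=w^{D-1}$ pixels. It has $a=w^{D-2}$ \emph{inlets}, the membrane edges beneath it, and $(2D-3)a$ \emph{outlets}, the edges that leave the tube through its top and sides. With $\mu=2(2D-3)$, give the inlets capacity $\mu+\sigma_e$, the outlets capacity $2$, and all other membrane edges capacity $1$. The outlet capacity of a slice then equals its mean inlet capacity. Let $A$ be the mean capacity of the membrane.

\begin{lemma}\label{lem:opt}
For large $n$, with probability at least $0.9$ we have $\nu^*\ge A-10\tau n/w$.
\end{lemma}
\begin{proof}
We build an antisymmetric function that respects capacities, delivers exactly $A$ to $\cB$, and nearly satisfies conservation. Every cut then has capacity at least $A$ minus the total absolute imbalance.

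Saturate every membrane edge by a vertical path from $\cO$. Continue the paths that miss the tubes straight up to $\cB$. From the inlet at position $(y_3,\dots,y_D)\in[w]^{D-2}$ of a slice, send $2$ units straight up to $\cB$. For each $i\ge3$ and each direction along axis $i$, send $2$ more units up to height $h+y_i$, then in that direction until they are $y_i$ steps outside the tube, and then up to $\cB$. This removes $\mu$ units from each inlet and puts exactly $2$ on each outlet. Above the membrane, vertical edges carry at most $\max\{\mu,3\}$ and horizontal edges at most $2$.

A surplus $\sigma_e$ remains above each inlet. Equalize it within the slice, first along axis $1$ and then along axes $3,\dots,D$. After the first step all surpluses lie in $[-1/w,1/w]$, so this adds at most $2$ to any edge. Each pixel of slice $z$ now holds $\xi_z/B$, where $\xi_z$ is the sum of the signs of its $a$ inlets.

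Let $q_0=0$, let $q_z$ be the point of $[-B,B]$ nearest to $q_{z-1}+\xi_z$, and let $o_z=|q_{z-1}+\xi_z-q_z|$. For $z<n$, send $q_z/B$ along every edge from slice $z$ to slice $z+1$. All capacities are respected, and the imbalance left in the tube is at most $B+\sum_zo_z$. We have
\[
q_z^2+2Bo_z\le(q_{z-1}+\xi_z)^2 .
\]
Taking expectations and summing gives $\Ex\sum_zo_z\le na/(2B)=n/(2w)$. For $n\ge2w^D$ the expected total imbalance is thus at most $\tau n/w$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:rule}
For a rule of fixed radius $r\ge1$, with probability $1-o(1)$ its output is not a feasible flow of value greater than $A-\frac{\tau n}{400}\sqrt{a/r}$.
\end{lemma}
\begin{proof}
Cut axis $2$ into intervals with lengths in $[8r,16r)$. This divides the tubes into $J\ge\tau n/(16r)$ pieces. The core of a piece consists of $4r$ slices that avoid its first and last $2r$, and has $M=4ra$ inlets. For piece $i$, let $m_i$ be its outlet capacity, $s_i$ the sum of its inlet signs, and $b_i$ the net flow out of its two ends. Note that $\sum_ib_i=0$. If the output $f$ is a feasible flow, the flow through the inlets of the piece is at most
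\[
m_i+\min\{s_i,b_i\}=m_i+\tfrac12\big(s_i+b_i-|s_i-b_i|\big).
\]
Summing over the membrane gives $\nu(f)\le A+\frac12\sum_is_i-\frac12\sum_i|s_i-b_i|$.

Condition on the signs outside the cores. This fixes every $b_i$, so $s_i-b_i=t_i+\zeta_i$ with $t_i$ fixed and the $\zeta_i$ independent sums of $M$ signs. By symmetry and the Paley--Zygmund inequality,
\[
\Pr\big[|t_i+\zeta_i|\ge\sqrt M/2\big]\ge\tfrac12\Pr\big[\zeta_i^2\ge M/4\big]\ge3/32.
\]
With probability $1-o(1)$ this event occurs for at least $J/12$ pieces, while $\sum_is_i=o(J)$. Then $\nu(f)\le A-J\sqrt M/50\le A-\frac{\tau n}{400}\sqrt{a/r}$.
\end{proof}

To finish the proof of Theorem \ref{thm:lower}, take $r=\lfloor w^D/8000^2\rfloor=\Theta(\delta^{-D/(D-1)})$, which is positive for small $\delta$. Then $\sqrt{a/r}\ge8000/w$. By Lemmas \ref{lem:opt} and \ref{lem:rule}, with probability at least $0.9-o(1)$ the output is not a feasible flow or falls short of $\nu^*$ by at least $10\tau n/w$. Since $\tau\ge(n/(4w))^{D-2}$ and $\nu^*\le4Dn^{D-1}$, this shortfall is at least $10\nu^*/(D(4w)^{D-1})>\delta\nu^*$. \qed

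\subsection{The \texorpdfstring{$\ell_1$}{l1} error need not be small}

\begin{proposition}\label{prop:eta}
On $[n]^2$, give the vertical non-seed edges capacity $2+\sigma_e$ and the horizontal ones capacity $100$. Let $\fh$ be any prediction independent of the frame. With probability $1-o(1)$, every feasible flow of value at least $0.95\nu^*$ is at $\ell_1$ distance at least $n^2/4$ from $\fh$.
\end{proposition}
\begin{proof}
A minimal cut is a simple dual path from the left side to the right side. Suppose it has $t\ge n$ horizontal steps, $v$ vertical steps and capacity $W$. Since $\cosh(0.1)\le e^{1/200}$,
\[
\Ex\,e^{(1.9t-W)/10}\le e^{-t/200-10v}.
\]
The path consists of a starting point, $v$ vertical steps and $v+1$ horizontal runs, which may be empty. The factor $e^{-\text{length}/200}$ sums to at most $402$ over the choices for one run. So the bound sums to at most $402n\sum_v(804e^{-10})^v=O(n)$ over all paths. By Markov's inequality, $\Pr[\nu^*\le1.8n]=O(ne^{-n/100})$.

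There are at least $n/2$ rows of noisy edges, and each is a cut. For each noisy edge, $\Ex|c_e-\fh_e|\ge1$. By Hoeffding's inequality, with probability $1-o(1)$ every row has $\sum_ec_e\le2.1n$ and $\sum_e|c_e-\fh_e|\ge0.9n$. A feasible $f$ of value at least $1.7n$ has $\sum_e|c_e-f_e|\le0.4n$ on each row. Hence each row contributes at least $n/2$ to $\|f-\fh\|_1$.
\end{proof}

\section{Conclusion}

A single earlier frame carries enough global information to make near-maximum flow a local problem, even when its flow is far from every optimum in $\ell_1$. On images the best possible radius is $\Theta(\delta^{-2}\log n)$. The flow produced is fractional and approximate. For integer capacities it can be rounded by a global step, after which Ford-Fulkerson reaches the optimum in at most $\delta\nu^*+1$ augmentations.

Several questions remain. For $D\ge3$, we do not know whether the upper bound can be lowered to the sum in Theorem \ref{thm:lower}. Our results allow noise and local changes, but not motion of the whole object. Finally, Algorithm \ref{alg} relies on scaling and averaging, and we have not shown that the plain breadth-first projection is equally local.

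\end{document}
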